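\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ReLU}{\texttt{ReLU}}
\newcommand{\Step}{\texttt{Step}}
\newcommand{\SGM}{\texttt{SGM}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}

\title{The Onset of Self-Regularity for Two-Layer Neural Networks\\ with Non-Negative Output Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gamarnik, K{\i}z{\i}lda\u{g} and Zadik showed that a two-layer network with non-negative output weights and a small training error has a bounded outer norm, whatever its width, once the sample is large enough. We ask: \emph{how does this self-regularity switch on as samples are added one at a time?} There is no bound at all before the time $\tau\approx 2d$ at which the inputs in $\R^d$ first surround the origin. For Gaussian inputs we determine the optimal bound $s$ samples later, with its leading constant, simultaneously for all $1\ll s\ll d$. The largest possible ratio of the outer norm to the root-mean-square output on the data is asymptotic to $4\sqrt2\,d/s$ for ReLU networks, and to $2\sqrt6\,d/s$ for step and sigmoid networks. The divergent part of the norm is carried by neurons that point in nearly the same direction.

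The underlying optimization problems are those of the perceptron above its capacity, where it is not convex. In particular, we prove that the best linear classifier for randomly labeled data first makes more than $k$ errors at time $\tau+(4+o(1))\,k\ln(d/k)$, uniformly in $1\le k\le o(d)$. Thus the 1988 formula of Gardner and Derrida is exact to first order at capacity. The proofs rest on an explicit description of the data at time $\tau$, after which Gaussian comparison is accurate far below the width $\sqrt d$ of the critical window.
\end{abstract}

\tableofcontents

\section{Introduction}
The generalization gap of a two-layer network can be bounded in terms of the $\ell_1$ norm of its output weights, the \emph{outer norm}, with no reference to the width~\cite{Bar98}. To use such a bound one must know that training returns a network of small norm. Gamarnik, K{\i}z{\i}lda\u{g} and Zadik~\cite{GKZ21} found a setting in which this is automatic. If the output weights are non-negative, then \emph{every} sigmoid, ReLU or step network with a small training error has outer norm $O(1)$. Their argument needs $N\gtrsim d\log d$ samples in dimension $d$, and for the sigmoid it also needs a bound on the inner weights. They call the phenomenon \emph{self-regularity}. A similar effect for non-negative least squares was studied by Slawski and Hein~\cite{SH13}.

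With few samples self-regularity fails, because a neuron that fires on no sample can be given any output weight. This suggests the question of the present paper: \emph{how does the best bound on the outer norm come down from infinity as the sample grows?}

The moment at which it becomes finite is classical. It is the first time $\tau$ at which the inputs lie in no halfspace through the origin, and $\tau=2d+O(\sqrt d)$ in probability~\cite{Wen62,Cov65}. The size of the bound after that moment is harder to find. It requires minimizing the activity of a neuron over the sphere, which is a non-convex problem, and then minimizing over mixtures of arbitrarily many neurons. For Gaussian inputs and $N=\tau+s$ with $1\ll s\ll d$, we obtain the following.
\begin{itemize}
\item[(a)] We find the optimal self-regularity constant up to a factor $1+o(1)$ for all three activations (Theorems~\ref{thm:relu} and~\ref{thm:step}). No bound on the width or on the inner weights is assumed.
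\item[(b)] Self-regularity is weak in only one direction $w_*$. The neurons at any fixed angle or more from $w_*$ have total weight $O(1)$ (Theorem~\ref{thm:cond}).
\item[(c)] The least number of samples on which a neuron can fire is $(1+o(1))\,s/(4\ln(d/s))$, up to rounding. Two linear programs find such a neuron (Theorem~\ref{thm:depth}).
\end{itemize}

The closest earlier work concerns a single neuron with $\alpha=N/d>2$ fixed. The quantity in (c) is the minimal number of errors of a perceptron on random labels. Gardner and Derrida~\cite{GD88} computed it by the replica-symmetric method. That solution was later found to be unstable above capacity~\cite{MEZ93,Bou94}, so it is not expected to be exact at any fixed $\alpha>2$. Stojnic~\cite{Sto13} proved by Gaussian comparison that it is a lower bound on the number of errors. Another lower bound comes from expected face counts of random cones~\cite{DT10}. The ReLU cost was studied non-rigorously in~\cite{FSU19}. Minimizing the largest ReLU output is the negative-margin perceptron problem, for which bounds and algorithms at fixed $\alpha$ appear in~\cite{ES22,MZZ21}. We are not aware of an earlier upper bound on the number of errors that matches the lower bound near capacity, of sharp results for mixtures of neurons, or of sharp results for these quantities inside the critical window.

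Our proofs use Gordon's comparison inequality~\cite{Gor88}, together with its converse for convex problems in the form of~\cite{TOH15}. Applied directly to the data, these tools lose about $\sqrt d$ samples, and they give only one direction for a non-convex loss. We first condition on the solution of a linear program at time $\tau$. Its slacks and multipliers, suitably scaled, behave like a single i.i.d.\ Gaussian sequence $h_1,h_2,\dots$. We then show that permitting a neuron to fire on sample $i$ compensates for $2(h_i)_+^2$ further samples, and that these amounts add up. The sign-flipping argument used in the conditioning is standard for random linear programs~\cite{MS82}. Conditioning a perceptron on a planted solution is also a known strategy, used for the Ising perceptron in~\cite{DS19,Hua24}.

\subsection*{Preliminaries}
\paragraph{Notation.} We write $|x|$ for the Euclidean norm and $x_\pm=\max\{\pm x,0\}$. Functions of vectors and inequalities between vectors are coordinate-wise, and $x_I$ is the restriction of $x$ to an index set $I$. For $x\in\R^N$, let $\|x\|_{p,N}=(N^{-1}\sum_i|x_i|^p)^{1/p}$, with the maximum for $p=\infty$. The letters $G,G'$ denote independent standard normal variables, and $\|\cdot\|_q$ applied to them is the $L^q$ norm. Limits are taken as $d\to\infty$, and ``w.h.p.'' means with probability tending to one.

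\paragraph{Setup.} A \emph{non-negative network} of width $\overline m$ computes
\[
f_{a,W}(x)=\sum_{1\le j\le\overline m}a_j\,\sigma(w_j^Tx),\qquad a_j\ge0 .
\]
The activation $\sigma$ is $\ReLU(t)=t_+$, $\Step(t)=\ind\{t\ge0\}$, or $\SGM(t)=1/(1+e^{-t})$. As in~\cite{GKZ21}, $|w_j|=1$ for the first two. For the sigmoid, $w_j\in\R^d$ is unrestricted. We identify $f_{a,W}$ with its vector of values at the inputs $X_1,\dots,X_N$. The training error for labels $Y\in\R^N$ is $\widehat{\mathcal L}(a,W)=\|Y-f_{a,W}\|_{2,N}^2$.

The \emph{self-regularity constant} is
\[
K_p(N)=\sup_{\overline m,\ a\neq0,\ W}\ \frac{\|a\|_1}{\|f_{a,W}\|_{p,N}}\in(0,\infty],\qquad 1\le p\le\infty .
\]
The case $p=2$ governs the problem of~\cite{GKZ21}. Indeed, if some non-negative network has training error $\delta_0^2$, then for every $\delta>\delta_0$,
\begin{equation}\label{eq:sandwich}
(\delta-\delta_0)\,K_2(N)\ \le\ \sup\bigl\{\|a\|_1:\widehat{\mathcal L}(a,W)\le\delta^2\bigr\}\ \le\ (\delta+\|Y\|_{2,N})\,K_2(N).
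\end{equation}
Both sides follow from the triangle inequality. For the left side, add to the given network any network whose output has norm at most $\delta-\delta_0$. The proofs in~\cite{GKZ21} proceed by bounding the larger constant
\begin{equation}\label{eq:K1}
K_1(N)=\Bigl(\inf_w\frac1N\sum_{i\le N}\sigma(w^TX_i)\Bigr)^{-1}.
\end{equation}

\paragraph{Distributional assumption.} Except in Proposition~\ref{prop:threshold}, the inputs $X_1,X_2,\dots$ are i.i.d.\ $\mathcal N(0,I_d)$. We assume nothing about the labels.

\paragraph{The critical range.} Define
\[
\tau=\min\{n:\text{no }w\ne0\text{ satisfies }w^TX_i\le0\text{ for all }i\le n\}.
\]
Fix any sequence $\ell=\ell_d\to\infty$. The \emph{critical range} is the set of sample sizes $N=\tau+s$ with $\ell\le s\le d/\ell$. We say that $A_N\sim B_N$ \emph{throughout the critical range} if the maximum of $|A_N/B_N-1|$ over this set tends to zero in probability.

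Let $Z\sim\mathcal N(0,I_d)$ be independent of the data, and consider the linear program
\begin{equation}\label{eq:LP}
\text{maximize } Z^Tw\quad\text{subject to}\quad X_i^Tw\le0\ \ (i<\tau),\qquad X_\tau^Tw=1 .
\end{equation}
By the definition of $\tau$, its feasible set is non-empty and bounded. Almost surely the maximizer is a unique vertex, at which a set $S_*$ of exactly $d-1$ inequalities is tight, with positive Lagrange multipliers $(\nu_i)_{i\in S_*}$. We let $w_*$ be the maximizer scaled to unit length.

\paragraph{Gaussian comparison.} We use the following standard form of Gordon's inequality; see~\cite[Lemma~3.1]{Gor88} and~\cite{TOH15}.
\begin{theorem}\label{thm:gordon}
Let $\mathcal U,\mathcal V$ be compact metric spaces, and let $u:\mathcal U\to\R^k$, $v:\mathcal V\to\R^m$ and $c:\mathcal U\times\mathcal V\to\R$ be continuous. Let $\Gamma\in\R^{m\times k}$, $g\in\R^m$ and $g'\in\R^k$ have i.i.d.\ standard normal entries, and put
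\[
\Phi=\min_{\mathcal U}\max_{\mathcal V}\,[\,v^T\Gamma u+c\,],\qquad
\phi=\min_{\mathcal U}\max_{\mathcal V}\,[\,|u|\,g^Tv+|v|\,g'^Tu+c\,].
\]
Then $\PP(\Phi<0)\le2\PP(\phi<0)$ and $\PP(\Phi\le0)\le2\PP(\phi\le0)$.
\end{theorem}

\paragraph{Paper organization.} Section~\ref{sec:main} states the outer norm results, and Section~\ref{sec:perc} states the consequences for the perceptron. Section~\ref{sec:conc} lists open problems. All proofs are in Section~\ref{sec:proofs}.

\section{Sharp Outer Norm Bounds}\label{sec:main}
\subsection{The Threshold}
We begin by recording where the transition occurs. This is a direct consequence of Wendel's theorem~\cite{Wen62}.
\begin{proposition}\label{prop:threshold}
Suppose the inputs are i.i.d.\ from a symmetric law that gives no mass to any hyperplane through the origin. For each of the three activations and each $p$, almost surely $K_p(N)<\infty$ if and only if $N\ge\tau$. Moreover $(\tau-2d)/\sqrt{2d}$ converges in distribution to $G$.
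\end{proposition}

\subsection{The Onset for the ReLU Networks}
\begin{theorem}\label{thm:relu}
Let $\sigma=\ReLU$, let $1<p\le\infty$, and let $1/p+1/q=1$. Throughout the critical range,
\[
K_p(\tau+s)\sim 8\,\|G_+\|_q\,\frac ds
\qquad\text{and}\qquad
K_1(\tau+s)\sim 8\,\frac ds\sqrt{2\ln\frac ds}\,.
\]
In particular $K_2(\tau+s)\sim4\sqrt2\,d/s$. In every case a single neuron attains the supremum up to a factor $1+o(1)$.
\end{theorem}
The proof is in Section~\ref{sec:pf-main}. Although $\tau$ fluctuates by $\sqrt d$, the theorem applies as soon as $s\to\infty$, however slowly. To first order, the data influence the constant only through $\tau$. The theorem also shows that passing through~\eqref{eq:K1} overestimates the outer norm in~\eqref{eq:sandwich} by a factor of order $\sqrt{\ln(d/s)}$.

\subsection{The Onset for the Step and Sigmoid Networks}
\begin{theorem}\label{thm:step}
Let $\sigma=\Step$ or $\sigma=\SGM$, let $1<p\le\infty$, and let $1/p+1/q=1$. Throughout the critical range,
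\[
K_p(\tau+s)\sim4\,\|G_+^2\|_q\,\frac ds .
\]
In particular $K_2(\tau+s)\sim2\sqrt6\,d/s$. Throughout the part of the critical range where $s\ge\ell\ln d$,
\[
K_1(\tau+s)\sim8\,\frac ds\,\ln\frac ds .
\]
\end{theorem}
The proof is in Section~\ref{sec:pf-main}. Here overparameterization changes the exponent. For a single step neuron, the ratio defining $K_2$ is at most $\sqrt{K_1}$, which is roughly $(d/s)^{1/2}$. A wide network reaches order $d/s$ by combining many neurons that fire on different small sets of samples.

The step and sigmoid classes are invariant under invertible linear maps of the input. Theorem~\ref{thm:step} therefore holds unchanged for $\mathcal N(0,\Sigma)$ with any $\Sigma\succ0$.

For deterministic sample sizes we obtain the following picture.
\begin{coro}\label{cor:det}
Let $c_\sigma=4\sqrt2$ for the ReLU, and $c_\sigma=2\sqrt6$ for the step and the sigmoid.
\begin{itemize}
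\item[(a)] If $(N-2d)/\sqrt{2d}\to x\in\R$, then $c_\sigma\sqrt{d/2}\,/K_2(N)$ converges in distribution to $(x+G)_+$.
\item[(b)] If $\sqrt d\ll N-2d\ll d$, then $K_2(N)\,(N-2d)/d\to c_\sigma$ in probability.
\item[(c)] If $N\ge(2+\epsilon)d$ for a fixed $\epsilon>0$, then $K_1(N)$, and hence every $K_p(N)$, is bounded in probability.
\end{itemize}
\end{coro}

\subsection{Where the Outer Norm Diverges}
Write $\widehat w=w/|w|$, and let $\widehat w$ be any unit vector if $w=0$.
\begin{theorem}\label{thm:cond}
There is an absolute constant $C$ such that w.h.p.\ the following holds for every $N$ in the critical range. Every non-negative network with any of the three activations satisfies
\[
\sum_{1\le j\le\overline m}a_j\,|\widehat w_j-w_*|^3\le C\,\|f_{a,W}\|_{2,N}.
\]
\end{theorem}
The proof is in Section~\ref{sec:pf-main}. If the training error is at most $\delta^2$, the neurons at distance at least $r$ from $w_*$ thus have total weight at most $C(\delta+\|Y\|_{2,N})/r^3$. A network whose norm is of the maximal order $d/s$ must place most of its weight within distance $O((s/d)^{1/3})$ of $w_*$. This direction does not depend on the labels, the activation, or $s$.

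\section{The Perceptron Just Above Capacity}\label{sec:perc}
Let
\[
D_N=\min_{w\ne0}\#\{i\le N:w^TX_i\ge0\},\qquad \tau_k=\min\{N:D_N>k\}.
\]
Almost surely $\tau_0=\tau$. The number $D_N$ is the Tukey depth of the origin in the sample. By symmetry of the inputs, it is also distributed as the least number of errors that a homogeneous linear classifier makes on $N$ Gaussian points with independent random labels.

\begin{theorem}\label{thm:depth}
Fix $\epsilon>0$. W.h.p., for all $N=\tau+s$ in the critical range,
\begin{equation}\label{eq:depth}
\frac{(1-\epsilon)\,s}{4\ln(d/s)}\ \le\ D_N\ \le\ \Bigl\lceil\frac{(1+\epsilon)\,s}{4\ln(d/s)}\Bigr\rceil .
\end{equation}
If $k$ denotes the right side, then deleting the $k$ samples with the largest multipliers in~\eqref{eq:LP} leaves a set that lies in an open halfspace through the origin. Consequently, for any $k_d=o(d)$,
\[
\max_{1\le k\le k_d}\Bigl|\frac{\tau_k-\tau_0}{4k\ln(d/k)}-1\Bigr|\longrightarrow0\quad\text{in probability}.
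\]
\end{theorem}
The proof is in Section~\ref{sec:pf-main}. For example, the second unavoidable error arrives $(4+o(1))\ln d$ samples after the first. If $(N-2d)/\sqrt{2d}\to x$, then $\sqrt{2/d}\,(\ln d)\,D_N$ converges in distribution to $(x+G)_+$.

The prediction of~\cite{GD88} is $D_N/N\approx\PP(G>t)$, where $t$ solves $\E[G^2\ind\{0<G<t\}]=d/N$. As $N/d\downarrow2$, it becomes $D_N\approx(N-2d)/(4\ln\frac d{N-2d})$. For $\sqrt d\ll N-2d\ll d$ this agrees with~\eqref{eq:depth}. Replica symmetry breaking therefore does not affect the leading term, and that term is attained in polynomial time.

Theorem~\ref{thm:relu} with $p=\infty$ gives the corresponding statement for the negative margin. Throughout the critical range, the largest ball centered at the origin inside the convex hull of the sample has radius
\[
\min_{|w|=1}\ \max_{i\le\tau+s}\ w^TX_i\sim\frac{\sqrt{2\pi}}8\cdot\frac sd .
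\]

\section{Conclusion and Future Directions}\label{sec:conc}
We have determined how self-regularity sets in for Gaussian inputs, including the leading constants and the direction in which the outer norm diverges. Three questions remain.

First, the law of $\tau$ is the same for all symmetric inputs in general position, while our constants use Gaussianity. We do not know how widely the law $\tau_k-\tau_0\sim4k\ln(d/k)$ holds.

Second, our range stops short of both $s=O(1)$ and $s=\Theta(d)$. In the first regime we expect $K_2/d$ to have a random limit. In the second we expect replica symmetry breaking to affect the constants.

Third, for given non-zero labels, \eqref{eq:sandwich} determines the largest outer norm only up to a constant factor. The exact factor should depend on how well the neurons far from $w_*$ can fit what the neurons near $w_*$ leave unexplained.

\section{Proofs}\label{sec:proofs}
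\subsection{Proof of Proposition~\ref{prop:threshold}}\label{sec:pf-thr}
Almost surely any $d$ of the inputs are linearly independent. Suppose $w\neq0$ satisfies $w^TX_i\le0$ on a finite index set. At most $d-1$ of these inequalities are tight, and the corresponding inputs are independent. Hence a small perturbation of $w$ makes all the inequalities strict. We use this remark again below.

If $N<\tau$, we obtain a $w$ with $w^TX_i<0$ for all $i\le N$. Then $K_p(N)=\infty$; for the sigmoid, let $|w|\to\infty$. If $N\ge\tau$, then $\min_{|w|=1}\max_{i\le N}w^TX_i>0$ by compactness, so $K_p\le K_1<\infty$ by~\eqref{eq:K1}.

Wendel's theorem states that $\PP(\tau>N)=\PP({\rm Binomial}(N-1,\frac12)\le d-1)$. The central limit theorem gives the last claim.\qed

\subsection{A Planted Model for the Data}
Let $n\ge d$, and let $S\subseteq\{1,\dots,n-1\}$ have $d-1$ elements. Let $w_*$ be the unit vector orthogonal to $(X_i)_{i\in S}$ with $X_n^Tw_*>0$. Define $\nu$ by $Z=\sum_{i\in S}\nu_iX_i+\nu_0X_n$. For $(n,S)=(\tau,S_*)$, these are the objects attached to~\eqref{eq:LP}. Put $J=\{1,\dots,n-1\}\setminus S$.

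\begin{lemma}\label{lem:plant}
The law of $(\tau,S_*,(X_i),Z)$ is at most $2\Q$, where $\Q$ is a probability law for $(n,S,(X_i),Z)$ that can be described as follows, after a rotation taking $w_*$ to $e_1$.
\begin{itemize}
\item[(i)] There is an i.i.d.\ standard normal sequence $h_1,h_2,\dots$ whose first $d-1$ positive terms have index set $S$ and whose $d$-th positive term has index $n$. The vector $(\nu_i)_{i\in S}$ is a positive multiple of $h_S$.
\item[(ii)] Let $\lambda=h\ind_S$ and $\widehat\lambda=\lambda/|\lambda|$, and let $\Pi=I-\widehat\lambda\widehat\lambda^T$. There are $\chi_2$-distributed variables $\beta,\rho$ and a matrix $\Gamma$ with $d-1$ columns such that the following holds. Put $y_i=0$ for $i\in S$, $y_n=\rho$, and $y_i=h_i$ otherwise. For $w=(u_1,u_2,v)\in\R\times\R\times\R^{d-2}$ and $w'=(u_2,v)$,
\begin{equation}\label{eq:model}
w^TX_i=\bigl(u_1y+\beta u_2\widehat\lambda+\Pi\Gamma w'\bigr)_i\qquad(i\ne n).
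\end{equation}
If $u_2=0$, then $w^TX_n$ is a positive multiple of the right side at $i=n$.
\item[(iii)] Let $\Q_0$ be the law under which $(h,\beta,\rho)$ is as above and $\Gamma$ is an independent matrix of i.i.d.\ standard normals. Then $\Q(E)\le d\sqrt{\Q_0(E)}$ for every event $E$ determined by $(h,\beta,\rho,\Gamma)$ and independent extra randomness.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal A_{n,S}$ be the event that $\nu_i>0$ for $i\in S$ and $X_j^Tw_*<0$ for $j\in J$. It contains $\{\tau=n,S_*=S\}$. For $i<n$, replacing $X_i$ by $-X_i$ reverses the $i$-th of these $n-1$ conditions and preserves the others. Hence $\PP(\mathcal A_{n,S})=2^{1-n}$.

Define $\Q$ by choosing $(n,S)$ with probability $2^{-n}$, and then drawing $((X_i),Z)$ conditionally on $\mathcal A_{n,S}$. This is the law of $(n,S)$ described in (i), and the domination by $2\Q$ follows.

We use the following fact twice. Let $A$ be a $k\times(k+1)$ standard Gaussian matrix. Its kernel is a uniformly distributed line. Given the kernel, the restriction of $A$ to the orthogonal complement is a $k\times k$ matrix whose density with respect to the Gaussian law is proportional to $|\det|$. Indeed, the restriction is invariant under right rotations, and its Gram matrix $AA^T$ is Wishart with $k+1$ degrees of freedom. The ratio of that Wishart density to the one with $k$ degrees of freedom is proportional to $\det^{1/2}$.

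Fix $(n,S)$, and do not yet condition on $\mathcal A_{n,S}$. Write $(X_n^Tw_*,Z^Tw_*)=\rho(\cos\vartheta,\sin\vartheta)$, so that $\rho\sim\chi_2$ and $\cos\vartheta>0$. Let $X_n',Z'$ be the projections of $X_n,Z$ onto $w_*^\perp$. Given $w_*,\rho,\vartheta$, the vectors
\[
V=Z'\cos\vartheta-X_n'\sin\vartheta,\qquad V'=Z'\sin\vartheta+X_n'\cos\vartheta
\]
are independent standard Gaussians in $w_*^\perp$. Also $V=\cos\vartheta\sum_{i\in S}\nu_iX_i$, since $\nu_0=\tan\vartheta$.

Complete $w_*,V/|V|$ to an orthonormal basis, using only these two vectors. In this basis the inputs with indices outside $S\cup\{n\}$ remain i.i.d.\ standard Gaussian. Since $X_n'=V'\cos\vartheta-V\sin\vartheta$, the input $X_n$ without its second coordinate is $\cos\vartheta$ times $(\rho,\text{an independent standard Gaussian vector})$. The inputs indexed by $S$ form the rows of a matrix $(0,B)$. By the fact above, $B$ is independent of the other inputs and has the Gaussian law reweighted by $|\det B|$.

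Write $B=(B_1,H)$, where $B_1$ is the first column, and let $\widehat\nu$ be the unit vector in the direction of $(\nu_i)_{i\in S}$. The formula for $V$ gives $H^T\widehat\nu=0$ and $\beta:=B_1^T\widehat\nu>0$. Thus $|\det B|=\beta\sqrt{\det H^TH}$. Applying the fact to $H^T$ shows that $\widehat\nu$ is uniform on the sphere, and that given $\widehat\nu$ the following three objects are independent:
\begin{itemize}
\item $\beta$, which has the $\chi_2$ law;
\item $B_1-\beta\widehat\nu$, which is standard Gaussian in $\widehat\nu^\perp$;
\item $H$, which has the law of $d-2$ standard Gaussian columns in $\widehat\nu^\perp$, reweighted by $\det H^TH$.
\end{itemize}
Conditioning on $\mathcal A_{n,S}$ only makes $\widehat\nu$ positive and the first coordinates of $(X_j)_{j\in J}$ negative. A uniform positive unit vector is the direction of a vector of i.i.d.\ half-normal variables. This proves (i) and (ii), where the component of $\Gamma$ along $\widehat\lambda$ and its unused entry in row $n$ are filled in with independent Gaussians.

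The density of $(h,\beta,\rho,\Gamma)$ under $\Q$ with respect to $\Q_0$ is $\det H^TH/(d-2)!$. Under $\Q_0$, $\det H^TH$ is a product of independent $\chi^2_j$ variables, $1\le j\le d-2$. The density therefore has second moment $\prod_{j\le d-2}(j+2)/j\le d^2$. The Cauchy--Schwarz inequality gives (iii).
\end{proof}

By Lemma~\ref{lem:plant}, it suffices to prove our theorems under $\Q$, with $n$ in place of $\tau$. We call a probability \emph{negligible} if it is smaller than every power of $d$. By (iii), an event that is negligible under $\Q_0$ is negligible under $\Q$. Negligible events also survive a union bound over $s$.

\subsection{Typical Events}
From now on $N=n+s$ with $\ell\le s\le d/\ell$, and all $o(\cdot)$ terms are uniform in $s$. We fix $\eta\in(0,1/10]$. The constants $c,C>0$ may depend on $\eta$. Set
\[
F=\{n+1,\dots,n+s\},\qquad\theta=\sqrt{2\ln(d/s)},\qquad\bar h_i=\min\{(h_i)_+,\theta\}.
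\]
Let $g_0,g_1,g_2,\dots$ and the entries of $\tilde g\in\R^{d-2}$ be further independent standard normals. They will serve as the auxiliary variables in Theorem~\ref{thm:gordon}. For $0\le x\le1$, define
\[
U_J(x)=\sum_{j\in J}(h_j+xg_j)_+^2,\qquad U_S(x)=\sum_{i\in S}(h_i+xg_i)_-^2,\qquad V_S(x)=\sum_{i\in S}h_i\,(h_i+xg_i)_- .
\]
The summands have means $\varphi(x)=\E(xG-|G'|)_+^2$ in the first two sums and $\chi(x)=\E|G'|(xG-|G'|)_+$ in the third. Integrating over $G'$ first, we find that as $x\to0$,
\begin{equation}\label{eq:cubic}
\varphi(x)\sim c_0x^3,\qquad\chi(x)\sim\tfrac12c_0x^3,\qquad c_0=\tfrac13\sqrt{2/\pi}\;\E G_+^3 .
\end{equation}

\begin{lemma}\label{lem:typ}
There is an event $\mathcal H$ of probability $1-o(1)$, determined by $(h,\beta,\rho)$, on which $n+d/\ell\le 3d$ and, for all $s$,
\[
\beta^2+\rho^2=o(s),\quad|(h_F)_+|^2=\frac s2+o(s),\quad|h_F|^2\le2s,\quad\sum_{i\le3d}(h_i-\theta)_+^2=o(s).
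\]
There is an event $\mathcal G$ with negligible complement on which, for all $s$ and all $x\in[0,1]$,
\begin{gather*}
|h_S|^2,\ |h_J|^2,\ |g_J|^2=d+o(d),\qquad|g_S|^2,\ |\tilde g|^2=d+O(\sqrt d\ln d),\\
|g_0|,\ |g^T\widehat\lambda|\le\ln d,\qquad|g_{F\cup\{n\}}|\le\sqrt{s+1}+\ln d,\qquad\sum_{1\le i\le3d}(|h_i|+|g_i|)^4\le Cd,\\
U_J(x),\ U_S(x)=d\varphi(x)+o(dx^3+1),\qquad V_S(x)=d\chi(x)+o(dx^3+1).
\end{gather*}
\end{lemma}

\begin{proof}
Outside a negligible event, $|n-2d|\le d^{2/3}$. Since $n$ is a stopping time for $h$, the claims about $h_F$ follow from the strong law of large numbers. The claim about $\beta,\rho$ holds because $\ell\to\infty$.

Next, $\E(G-\theta)_+^2\le\theta^{-3}e^{-\theta^2/2}$. At $s=2^{-j}d$, the variable $s^{-1}\sum_{i\le3d}(h_i-\theta)_+^2$ therefore has mean $O(j^{-3/2})$. The sum of these means over $j\ge\lfloor\log_2\ell\rfloor$ tends to zero. Markov's inequality and monotonicity in $s$ give the last claim for $\mathcal H$.

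Given $(n,S)$, the $|h_i|$ are i.i.d.\ half-normal. The first two lines for $\mathcal G$ follow from Gaussian concentration of the $\ell_2$ and $\ell_4$ norms. Each summand in the third line is at most $x^2g_i^2\ind\{|h_i|\le x|g_i|\}$, so its $k$-th moment is at most $x\,(Cx^2)^kk!$. For a fixed $x\ge d^{-2/5}$, Bernstein's inequality shows that each sum is within a factor $1\pm d^{-1/10}$ of its mean, except with probability $2e^{-cd^{2/5}}$.

Apply this on a geometric grid in $[d^{-2/5},1]$ with ratio at most $1+d^{-1/10}$. The sums are non-decreasing in $x$, and $\varphi(x)/x^3$ and $\chi(x)/x^3$ extend to positive continuous functions on $[0,1]$. This gives the estimates for $x\ge d^{-2/5}$. For smaller $x$, monotonicity shows that all terms are $O(d^{-1/5})$.
\end{proof}

\subsection{A Lower Bound on the Activity of Every Neuron}
For $b,z\ge0$, let $\psi(b,z)=b^2-(b-z)_+^2$. This function is non-decreasing in both arguments, and
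\begin{equation}\label{eq:psi}
\psi(b,z)\le\min\{2bz,b^2\},\qquad\psi(tb,z)\le t^2\psi(b,z)\quad(t\ge1).
\end{equation}

\begin{proposition}\label{prop:A}
Let $b_i=\bar h_i+\eta$. There is a $c>0$ such that w.h.p.\ under $\Q$, for all $s$ and all unit vectors $w$,
\begin{equation}\label{eq:A}
\sum_{i\le N}\psi\bigl(b_i,(w^TX_i)_+\bigr)\ \ge\ (1-8\eta)\frac s2+c\,d\,|w-w_*|^3 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $s$. We discard the index $n$ throughout, which only decreases the left side. Write $w=(u_1,u_2,v)$ as in Lemma~\ref{lem:plant}, and put $r=|w'|$ and $\Delta=|w-e_1|$. Then $r\le\Delta$ and $1-u_1\le\Delta$.

\emph{Step 1: comparison.} Work under $\Q_0$ and condition on $(h,\beta,\rho)$. For $M>0$, let $\mathcal U$ be the compact set of pairs $(w,z)$ with $|w|=1$, $0\le z\le M$ and
\[
\sum_i\psi(b_i,z_i)\le(1-8\eta)\frac s2+cd\Delta^3 .
\]
Let $\mathcal V=\{\mu\ge0:|\mu|\le1\}$. If~\eqref{eq:A} fails, then for all large $M$,
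\[
\min_{(w,z)\in\mathcal U}\ \max_{\mu\in\mathcal V}\ \bigl[\mu^T(u_1y+\beta u_2\widehat\lambda-z)+(\Pi\mu)^T\Gamma w'\bigr]\le0 .
\]
In Theorem~\ref{thm:gordon}, the corresponding event $\{\phi\le0\}$ provides a pair $(w,z)\in\mathcal U$ such that
\begin{equation}\label{eq:aux}
\mu^T\bigl(u_1y+\beta u_2\widehat\lambda-z+r\Pi g\bigr)\le m\,|\Pi\mu|\quad\text{for all }\mu\ge0,\qquad m:=|g_0u_2+\tilde g^Tv| .
\end{equation}
We show that for large $d$ no such pair exists on $\mathcal H\cap\mathcal G$, whatever $M$ is. Letting $M\to\infty$, failure on $\mathcal H$ is then negligible under $\Q_0$, and the proposition follows.

\emph{Step 2: a test vector.} Assume~\eqref{eq:aux}. Put
\[
t=1+\eta,\qquad\xi=t\lambda+u_1y+rg,\qquad\kappa=r\,g^T\widehat\lambda-\beta u_2 .
\]
The vector in parentheses in~\eqref{eq:aux} equals $\xi-z-(t|\lambda|+\kappa)\widehat\lambda$. Take $\mu=(\xi-z)_+$. Then $|\mu|^2\le m|\Pi\mu|+(t|\lambda|+\kappa)\,\mu^T\widehat\lambda$, and the Cauchy--Schwarz inequality gives
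\begin{equation}\label{eq:test}
|\xi_+|^2-\sum_i\psi\bigl((\xi_i)_+,z_i\bigr)=|\mu|^2\le m^2+(t|\lambda|+\kappa)^2 .
\end{equation}
Since $|v|^2=r^2-u_2^2$,
\begin{align*}
m^2&\le r^2|\tilde g|^2+r^2g_0^2+2r|g_0||\tilde g||u_2|-|\tilde g|^2u_2^2,\\
(t|\lambda|+\kappa)^2&\le t^2|\lambda|^2+2tr\,g^T\lambda+2t|\lambda|\beta|u_2|+\kappa^2 .
\end{align*}
The three displayed terms containing $u_2$ add up to at most $(r|g_0|+t\beta|\lambda|/|\tilde g|)^2$. This quantity, $\kappa^2$ and $r^2g_0^2$ are all at most $C(\beta^2+r^2\ln^2d)$. On the other hand,
\[
|(\xi_S)_+|^2=t^2|\lambda|^2+2tr\,g^T\lambda+r^2|g_S|^2-t^2U_S(r/t).
\]
The terms involving $\lambda$ cancel in~\eqref{eq:test}, and we are left with
\begin{equation}\label{eq:left}
\sum_i\psi\bigl((\xi_i)_+,z_i\bigr)\ge\Bigl[|(\xi_J)_+|^2-t^2U_S(r/t)-Cr^2\sqrt d\ln d\Bigr]+|(\xi_F)_+|^2-o(s).
\end{equation}

\emph{Step 3: the right side of~\eqref{eq:left}.} We claim that the bracket is at least $cd\Delta^3-1$. On $J$ we have $u_1h_j\ge h_j$, so $|(\xi_J)_+|^2\ge U_J(r)$. The function
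\[
\varphi(r)-t^2\varphi(r/t)=\E\bigl[(rG-|G'|)_+^2-(rG-t|G'|)_+^2\bigr]
\]
is positive on $(0,1]$, and is asymptotic to $c_0(1-1/t)r^3$ at zero by~\eqref{eq:cubic}. Also $r^2\sqrt d\ln d=o(dr^3+1)$. By Lemma~\ref{lem:typ}, the bracket is at least $cdr^3-1$. This proves the claim if $u_1\ge0$ or $r\ge1/10$, because then $\Delta\le20r$. In the remaining case,
\[
|(\xi_J)_+|^2\ge(|u_1||h_J|-r|g_J|)^2\ge d/2\qquad\text{and}\qquad t^2U_S(r/t)\le r^2|g_S|^2\le d/8,
\]
so the claim holds again.

Next, $|(\xi_F)_+|\ge|(h_F)_+|-\Delta(|h_F|+|g_F|)$. Hence
\[
|(\xi_F)_+|^2\ge(1-\eta)|(h_F)_+|^2-C\Delta^2(s+\ln^2d).
\]
The last term is $o(s+d\Delta^3)$, because $s=o(d)$. Altogether, for some $c_1>0$,
\begin{equation}\label{eq:mid}
\sum_i\psi\bigl((\xi_i)_+,z_i\bigr)\ge(1-2\eta)\frac s2+c_1d\Delta^3 .
\end{equation}

\emph{Step 4: replacing $\xi$ by $b$.} Let $R_i=|h_i|+|g_i|$, and let $L\ge1$ be a constant. We have $(\xi_i)_+\le t(h_i)_++\Delta R_i$ and $\Delta R_i\le L\sqrt\Delta+\Delta^{3/2}R_i^2/L$. Therefore
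\[
(\xi_i)_+\le tb_i'+\zeta_i,\qquad\text{where}\quad b_i'=\bar h_i+L\sqrt\Delta,\quad\zeta_i=t(h_i-\theta)_++\Delta^{3/2}R_i^2/L .
\]
If $\zeta_i\le\eta tb_i'$, then $(\xi_i)_+\le t^2b_i'$. Otherwise $(\xi_i)_+\le(1+1/\eta)\zeta_i$. In both cases~\eqref{eq:psi} gives
\[
\psi\bigl((\xi_i)_+,z_i\bigr)\le t^4\psi(b_i',z_i)+C\zeta_i^2 .
\]
By Lemma~\ref{lem:typ}, $\sum_i\zeta_i^2\le o(s)+Cd\Delta^3/L^2$. If $L$ is large enough, \eqref{eq:mid} yields
\[
\sum_i\psi(b_i',z_i)\ge(1-7\eta)\frac s2+c_2d\Delta^3
\]
for some $c_2>0$. If $L\sqrt\Delta\le\eta$, then $b_i'\le b_i$, and the same bound holds with $b_i$. Otherwise $b_i'\le(2L/\eta)b_i$, so $\sum_i\psi(b_i,z_i)\ge c_3d\Delta^3$ by~\eqref{eq:psi}, while $d\Delta^3\ge d(\eta/L)^6\gg s$. In either case $(w,z)\notin\mathcal U$, provided the constant $c$ in the definition of $\mathcal U$ is at most $\min\{c_2,c_3/2\}$.
\end{proof}

\subsection{Neurons That Meet the Lower Bound}
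Call $z\in\R_{\ge0}^N$ \emph{admissible} if it is supported on $S$ and
\[
2z^T\lambda-|z|^2\ge(1+\eta)\frac s2,\qquad z^T\lambda\le s .
\]
When $z\le\lambda$, the expression $2z^T\lambda-|z|^2$ equals $\sum_i\psi(\lambda_i,z_i)$. The next result is thus a converse to Proposition~\ref{prop:A}.

\begin{proposition}\label{prop:B}
Let $z$ be chosen as a function of $h$ and of independent extra randomness. Consider the event that $\mathcal H$ holds, $z$ is admissible, and no unit vector $w$ satisfies $w^TX_i\le z_i$ for all $i\le N$. This event is negligible under $\Q$, uniformly in $s$ and in the rule for choosing $z$.
\end{proposition}

\begin{proof}
Work under $\Q_0$, and condition on $(h,\beta,\rho,z)$ with $\mathcal H$ true and $z$ admissible. Define $r$ by $\frac12c_0dr^3=z^T\lambda$. Since $s/4\le z^T\lambda\le s$, we have $r=\Theta((s/d)^{1/3})=o(1)$.

Let $\widetilde\Gamma$ consist of the last $d-2$ columns of $\Gamma$. It suffices to find $v$ with $y+\Pi\widetilde\Gamma v\le z$. Indeed, $z_n=0$, so by Lemma~\ref{lem:plant}(ii) the vector $w=(1,0,v)$ then satisfies all the inequalities. They survive normalization because $|w|\ge1$ and $z\ge0$.

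With $\mathcal V$ as before, the minimax theorem shows that such a $v$ exists if
\[
\min_{\mu\in\mathcal V}\ \max_{|v|\le r}\ \bigl[\mu^T(z-y)-(\Pi\mu)^T\widetilde\Gamma v\bigr]\ge0 .
\]
Apply Theorem~\ref{thm:gordon}, and take $v=r\tilde g/|\tilde g|$ in the auxiliary problem. It remains to show that, outside a negligible event,
\[
\mu^T(y-z+r\Pi g)\le r|\tilde g|\,|\Pi\mu|\qquad\text{for all }\mu\ge0 .
\]
This holds if there is a vector $e$ with
\begin{equation}\label{eq:e}
e\ge y-z+r\Pi g,\qquad e^T\lambda=0,\qquad|e|\le r|\tilde g| .
\end{equation}

We construct $e$ on the event $\mathcal G\cap\{|g^Tz|\le|z|\ln d\}$. Let $x_i=(h_i+rg_i)_-$ for $i\in S$, and $x_i=0$ otherwise. By Lemma~\ref{lem:typ} and~\eqref{eq:cubic}, $x^T\lambda=V_S(r)=(1+o(1))z^T\lambda$. So $\gamma:=z^T\lambda/x^T\lambda=1+o(1)$. Define
\[
e_i=(r\Pi g+\gamma x-z)_i\quad(i\in S),\qquad e_i=(y_i+rg_i)_+\quad(i\notin S).
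\]
The first two conditions in~\eqref{eq:e} hold by construction.

For the third, note that $\gamma x-z$ is orthogonal to $\lambda$, that $x^Tz\ge0$, and that $r\,g^Tx=-|x|^2-x^T\lambda$. Hence
\begin{align*}
|e_S|^2&\le r^2|g_S|^2+2r\,g^T(\gamma x-z)+\gamma^2|x|^2+|z|^2\\
&=r^2|g_S|^2-(2\gamma-\gamma^2)\,U_S(r)-(2z^T\lambda-|z|^2)-2r\,g^Tz .
\end{align*}
The other coordinates contribute $|e_J|^2=U_J(r)$ and
\[
|e_{F\cup\{n\}}|^2\le\bigl(|(h_F)_+|+\rho+r|g_{F\cup\{n\}}|\bigr)^2=\frac s2+o(s).
\]
Both $U_S(r)$ and $U_J(r)$ equal $d\varphi(r)+o(s)$, and $d\varphi(r)=O(s)$. They therefore cancel up to $o(s)$. Further, $r^2(|g_S|^2-|\tilde g|^2)=O(r^2\sqrt d\ln d)=o(s)$. Since $|z|^2\le2s$, also $r|g^Tz|\le r\sqrt{2s}\ln d=o(s)$. Adding up and using admissibility,
\[
|e|^2\le r^2|\tilde g|^2-(1+\eta)\frac s2+\frac s2+o(s)\le r^2|\tilde g|^2 .
\]
This proves~\eqref{eq:e}. Lemma~\ref{lem:plant}(iii) transfers the conclusion to $\Q$.
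\end{proof}

Call $T\subseteq S$ \emph{heavy} if $\sum_{i\in T}h_i^2\ge(1+\eta)s/2$. Call it \emph{realizable} if some step neuron fires on no sample $i\le N$ outside $T$.

A heavy set supports an admissible vector, namely $z=\gamma h\ind_T$, where $\gamma\in(0,1]$ solves $(2\gamma-\gamma^2)\sum_{i\in T}h_i^2=(1+\eta)s/2$. Proposition~\ref{prop:B} and the perturbation remark of Section~\ref{sec:pf-thr} therefore give the following. If $T$ is chosen from $h$ and independent randomness, then
\begin{equation}\label{eq:heavy}
\Q(\mathcal H\text{ holds and }T\text{ is heavy but not realizable})\quad\text{is negligible.}
\end{equation}

\subsection{Proofs of Theorems~\ref{thm:relu}, \ref{thm:step}, \ref{thm:cond} and~\ref{thm:depth}}\label{sec:pf-main}
All statements below hold w.h.p.\ under $\Q$, simultaneously for all $s$. In each limit statement we let $\eta\downarrow0$ at the end. Note that $N\sim2d$ and $\theta\to\infty$. Write $m_k=\E G_+^k$. For fixed $j,k\ge0$ with $j+k>0$, the law of large numbers gives
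\begin{equation}\label{eq:lln}
\frac1N\sum_{i\in S}\bar h_i^{\,j}h_i^k\to m_{j+k},\qquad\frac1N\sum_{i\le N}b_i^k\to\E(G_++\eta)^k .
\end{equation}

\paragraph{Upper bounds on $K_p$.} Let $\omega_i=2b_i$ for the ReLU, and $\omega_i=(1+\eta)b_i^2$ for the step and the sigmoid. We claim that every neuron satisfies
\begin{equation}\label{eq:neuron}
\sum_{i\le N}\omega_i\,\sigma(w^TX_i)\ge(1-8\eta)\frac s2+cd\,|\widehat w-w_*|^3 .
\end{equation}
For the ReLU and the step, this follows from Proposition~\ref{prop:A} and~\eqref{eq:psi}.

For the sigmoid, choose $R_0$ with $\SGM(R_0\eta/4)\ge1/(1+\eta)$. Suppose first that $|w|\ge R_0$, and let $z_i=(\widehat w^TX_i)_+$. If $0<z_i\le\eta/4$, then $\psi(b_i,z_i)\le b_i^2/2$ and $\SGM(w^TX_i)\ge1/2$. If $z_i>\eta/4$, then $\psi(b_i,z_i)\le b_i^2$ and $\SGM(w^TX_i)\ge1/(1+\eta)$. So $\psi(b_i,z_i)\le\omega_i\,\SGM(w^TX_i)$ always, and Proposition~\ref{prop:A} applies.

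Now suppose $|w|<R_0$. Up to signs, $(X_j)_{j\in J}$ are i.i.d.\ standard Gaussian vectors, so w.h.p.\ their matrix has operator norm at most $3\sqrt d$. At least $d/2$ of them then satisfy $|w^TX_j|\le5R_0$. The left side of~\eqref{eq:neuron} is thus at least a constant times $d$, which proves the claim after decreasing $c$.

Multiply~\eqref{eq:neuron} by $a_j\ge0$, sum over the neurons, and apply H\"older's inequality:
\begin{equation}\label{eq:network}
(1-8\eta)\frac s2\,\|a\|_1+cd\sum_ja_j|\widehat w_j-w_*|^3\le N\,\|\omega\|_{q,N}\,\|f_{a,W}\|_{p,N}.
\end{equation}
Hence $K_p\le(4+o(1))(1-8\eta)^{-1}\|\omega\|_{q,N}\,d/s$. For $p>1$ we use~\eqref{eq:lln}, and for $p=1$ we use $b_i\le\theta+\eta$. This gives all the upper bounds in Theorems~\ref{thm:relu} and~\ref{thm:step}.

For the step activation $K_1=N/D_N$, so we also obtain the lower bound in~\eqref{eq:depth}. Theorem~\ref{thm:cond} follows from~\eqref{eq:network} with $p=2$ and $\eta=1/10$.

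\paragraph{Lower bound for the ReLU, $p>1$.} Take
\[
z_i=\frac{(1+2\eta)s}{4Nm_q}\,\bar h_i^{\,q-1}\quad(i\in S),\qquad z_i=0\quad(i\notin S).
\]
By~\eqref{eq:lln}, $2z^T\lambda\sim(1+2\eta)s/2$ and $|z|^2=O(s^2/d)=o(s)$. So $z$ is admissible. Proposition~\ref{prop:B} gives a neuron whose output is at most $z$. Since $(q-1)p=q$ for finite $p$, and $z$ is constant on $S$ for $p=\infty$,
\[
\frac1{K_p}\le\|z\|_{p,N}\sim\frac{(1+2\eta)\,s}{8d\,\|G_+\|_q}.
\]

\paragraph{Lower bound for the step, $p>1$.} Let $T$ contain each $i\in S$ independently with probability
\[
\pi_i=\frac{(1+2\eta)s}{2Nm_{2q}}\,\bar h_i^{\,2(q-1)},
\]
and put $\pi_i=0$ for $i\notin S$. These numbers are $O((s/d)\theta^{2q-2})=o(1)$. Given $h$, the sum $\sum_{i\in T}h_i^2$ has mean $(1+2\eta+o(1))s/2$ and variance $O(s)$. So $T$ is heavy with probability $1-o(1)$.

By~\eqref{eq:heavy}, Markov's inequality and a union bound over $s$, w.h.p.\ the data are such that $T$ is realizable with conditional probability $1-o(1)$. Form a network with one neuron for each realizable set, and give that neuron the probability of the set as its output weight. Then $\|a\|_1=1-o(1)$ and $0\le f_{a,W}(X_i)\le\pi_i$. Therefore
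\[
\frac1{K_p}\le(1+o(1))\,\|\pi\|_{p,N}\sim\frac{(1+2\eta)\,s}{4d\,\|G_+^2\|_q}.
\]

\paragraph{Lower bounds for $p=1$.} Let $I=\{i\in S:h_i\ge(1-\eta)\theta\}$. Its size is binomial, and for large $d$ its mean is at least $de^{-(1-\eta)\theta^2/2}=d^\eta s^{1-\eta}$. This is at least $\max\{2s,d^\eta\}$. By the Chernoff bound, $I$ has at least $s$ elements outside a negligible event.

For the ReLU, let $z$ be the multiple of $\ind_I$ with $2z^T\lambda=(1+2\eta)s/2$. Then
\[
\sum_iz_i\le\frac{(1+2\eta)s}{4(1-\eta)\theta},\qquad|z|^2\le\frac1s\Bigl(\sum_iz_i\Bigr)^2=o(s).
\]
So $z$ is admissible, and Proposition~\ref{prop:B} gives $K_1\ge N/\sum_iz_i$. This completes the proof of Theorem~\ref{thm:relu}.

For the step, let $T$ consist of the
\[
k=\Bigl\lceil\frac{(1+\eta)s}{2(1-\eta)^2\theta^2}\Bigr\rceil
\]
indices in $S$ with the largest $h_i$, or equivalently the largest multipliers. Since $k\le s$, we have $T\subseteq I$, so $T$ is heavy. By~\eqref{eq:heavy} it is realizable, and $D_N\le k$. This proves the upper bound in~\eqref{eq:depth} and the statement about deleting samples. If $s\ge\ell\ln d$, then $k\to\infty$ and the rounding is immaterial. This gives the lower bound on $K_1=N/D_N$.

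\paragraph{Lower bounds for the sigmoid.} For every $t$ we have $\lim_{R\to\infty}\SGM(Rt)\le\Step(t)$. Scaling up the inner weights of a step network therefore shows that $K_p$ for the sigmoid is at least $K_p$ for the step. This completes the proof of Theorem~\ref{thm:step}.

\paragraph{The hitting times.} Fix $\epsilon'\in(0,1/2)$, and let $s_\pm=\lfloor4(1\pm\epsilon')k\ln(d/k)\rfloor$ for $1\le k\le k_d$. These numbers lie between $\ln d$ and $o(d)$, so they belong to the critical range for a suitable $\ell$. Uniformly in $k$, we have $\ln(d/s_\pm)\sim\ln(d/k)$. Applying~\eqref{eq:depth} with $\epsilon=\epsilon'/4$ gives $D_{\tau+s_-}\le k<D_{\tau+s_+}$. That is, $s_-<\tau_k-\tau\le s_+$. This completes the proof of Theorem~\ref{thm:depth}.\qed

\subsection{Proof of Corollary~\ref{cor:det}}
In (a), Proposition~\ref{prop:threshold} shows that $(N-\tau)/\sqrt{2d}$ converges in distribution to $x+G$. Take $\ell=\ln d$. W.h.p.\ either $N<\tau$, in which case $K_2=\infty$, or $N$ is in the critical range. Theorems~\ref{thm:relu} and~\ref{thm:step} now give (a). They also give (b), where $(N-\tau)/(N-2d)\to1$ in probability.

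For (c), it suffices to show that $K_1(N)\le C_d$ w.h.p.\ for every sequence $C_d\to\infty$. The quantity $\inf_w\sum_i\sigma(w^TX_i)$ is non-decreasing and superadditive in the set of samples. Apply the two theorems at $s=\lfloor d/\ell\rfloor$, with $\ell\to\infty$ slowly enough. They show that on a block of $\lceil(2+\epsilon)d\rceil$ samples this quantity is w.h.p.\ at least $d/\sqrt{C_d}$.

Split the sample into as many such blocks as possible. By Markov's inequality, w.h.p.\ at least half of them satisfy the bound. Then~\eqref{eq:K1} gives $K_1(N)=O(\sqrt{C_d})$.\qed

\begin{thebibliography}{GKZ21}
\bibitem[Bar98]{Bar98} P.~L. Bartlett, \emph{The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network}, IEEE Trans. Inform. Theory 44 (1998).

\bibitem[Bou94]{Bou94} M.~Bouten, \emph{Replica symmetry instability in perceptron models}, J. Phys. A 27 (1994).

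\bibitem[Cov65]{Cov65} T.~M. Cover, \emph{Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition}, IEEE Trans. Electron. Comput. 14 (1965).

\bibitem[DS19]{DS19} J.~Ding and N.~Sun, \emph{Capacity lower bound for the Ising perceptron}, STOC 2019.

\bibitem[DT10]{DT10} D.~L. Donoho and J.~Tanner, \emph{Counting the faces of randomly-projected hypercubes and orthants, with applications}, Discrete Comput. Geom. 43 (2010).

\bibitem[ES22]{ES22} A.~El Alaoui and M.~Sellke, \emph{Algorithmic pure states for the negative spherical perceptron}, J. Stat. Phys. 189 (2022).

\bibitem[FSU19]{FSU19} S.~Franz, A.~Sclocchi and P.~Urbani, \emph{Critical jammed phase of the linear perceptron}, Phys. Rev. Lett. 123 (2019).

\bibitem[GD88]{GD88} E.~Gardner and B.~Derrida, \emph{Optimal storage properties of neural network models}, J. Phys. A 21 (1988).

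\bibitem[GKZ21]{GKZ21} D.~Gamarnik, E.~C. K{\i}z{\i}lda\u{g} and I.~Zadik, \emph{Self-regularity of non-negative output weights for overparameterized two-layer neural networks}, arXiv:2103.01887.

\bibitem[Gor88]{Gor88} Y.~Gordon, \emph{On Milman's inequality and random subspaces which escape through a mesh in $\R^n$}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317 (1988).

\bibitem[Hua24]{Hua24} B.~Huang, \emph{Capacity threshold for the Ising perceptron}, FOCS 2024.

\bibitem[MEZ93]{MEZ93} P.~Majer, A.~Engel and A.~Zippelius, \emph{Perceptrons above saturation}, J. Phys. A 26 (1993).

\bibitem[MS82]{MS82} J.~H. May and R.~L. Smith, \emph{Random polytopes: their definition, generation and aggregate properties}, Math. Programming 24 (1982).

\bibitem[MZZ21]{MZZ21} A.~Montanari, Y.~Zhong and K.~Zhou, \emph{Tractability from overparametrization: the example of the negative perceptron}, arXiv:2110.15824.

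\bibitem[SH13]{SH13} M.~Slawski and M.~Hein, \emph{Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization}, Electron. J. Stat. 7 (2013).

\bibitem[Sto13]{Sto13} M.~Stojnic, \emph{Spherical perceptron as a storage memory with limited errors}, arXiv preprint, 2013.

\bibitem[TOH15]{TOH15} C.~Thrampoulidis, S.~Oymak and B.~Hassibi, \emph{Regularized linear regression: a precise analysis of the estimation error}, COLT 2015.

\bibitem[Wen62]{Wen62} J.~G. Wendel, \emph{A problem in geometric probability}, Math. Scand. 11 (1962).
\end{thebibliography}
\end{document}
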